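# How Many Single Topics Does It Take to Imitate LDA?

Claude

*Autonomous unpublished manuscript*

## Abstract

The document distribution of LDA (Latent Dirichlet Allocation) can be transformed, by a formula with negative terms, into that of a single-topic model with the same $K$ topics. We ask how many topics a single-topic model needs in order to generate the LDA documents themselves. We consider documents of length $\ell$, Dirichlet parameter $\alpha=c/K$, and separable or matrix-like topics. For fixed $\ell$ and $c$ the answer is $\Theta(K^{\kappa})$, where $\kappa=\kappa(\ell,c)$ is an integer that does not depend on the topics. For trigrams, $\kappa$ jumps from 2 to 3 when $c$ exceeds $2+2\sqrt2$. Our main result is that $\kappa=\ell-\Theta(\sqrt\ell)$ for every fixed $c$. The classical bounds only place the exponent between $\lfloor\ell/2\rfloor$ and $\ell$.

## 1 Introduction

A topic is a probability distribution over a vocabulary. In LDA (Blei *et al.*, 2003), each document receives a random convex combination of $K$ topics, with Dirichlet coefficients, and its words are independent samples from that combination. In the older mixture of unigrams (Nigam *et al.*, 2000), each document receives just one topic. Almanza *et al.* (2018) call the latter model *single topic allocation* (STA) when the topic is chosen uniformly. Building on Chierichetti *et al.* (2018), they reconstruct LDA topics by computing the STA distribution of the same topics from the LDA distribution. The order-three version of this transformation underlies tensor methods (Anandkumar *et al.*, 2014), and Do *et al.* (2025) develop it for all orders and all Dirichlet parameters.

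These results compare the two models as reconstruction problems. In this paper we compare them as sources of text. A single-topic model can *imitate* LDA, that is, have exactly the same distribution over documents of length $\ell$, provided that it has enough topics. How many are enough? The answer measures how much is saved by letting documents mix topics.

We take the setting of Almanza *et al.* (2018). The Dirichlet distribution is symmetric with parameter $\alpha=c/K$, and the topics either have anchor words or are the rows and columns of a matrix. We regard $c$ and $\ell$ as fixed and $K$ as large. For bigrams, mixing saves nothing: shrinking each topic towards the average topic, by a factor $1/\sqrt{c+1}$, gives an STA imitation with $K$ topics. For longer documents the situation is very different.

Our first contribution reduces the question to one about random partitions of $\ell$ elements, in which neither $K$ nor the topics appear. It shows that the smallest imitation has $\Theta(K^\kappa)$ topics for an integer $\kappa=\kappa(\ell,c)$. For trigrams we find
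$$\kappa(3,c)=\begin{cases}2&\text{if }c\le2+2\sqrt2,\\3&\text{otherwise.}\end{cases}$$
For the popular choice $\alpha=50/K$ of Griffiths & Steyvers (2004), we get $\kappa=\ell$ for all $3\le\ell\le14$.

Our second and main contribution concerns long documents. There is an absolute constant $\eta>0$ such that, for every $c$ and all sufficiently large $\ell$,
$$\ell-\sqrt{8\ell}\;<\;\kappa(\ell,c)\;\le\;\ell-\eta\sqrt\ell. \tag{1}$$
The lower bound allows the imitator to weight its topics as it likes. The upper bound is attained with uniform weights, and for every set of LDA topics.

The closest earlier work is in numerical integration. For separable topics, an imitation is the same as a cubature formula of degree $\ell$ for the Dirichlet distribution, with positive weights and nodes in the simplex. Such a formula needs $\Omega(K^{\lfloor\ell/2\rfloor})$ nodes (Stroud, 1971), and $O(K^\ell)$ nodes suffice (Tchakaloff, 1957). For $\alpha=1$, Kuperberg (2006) obtains $O(K^{\ell-1})$ nodes, and $O(K)$ when $\ell=3$. Our trigram bound shows that neither estimate extends to all Dirichlet parameters. With signed weights, Stroud's order is attained on the uniform simplex (Grundmann & Möller, 1978) and on the sphere (Dillon, 2025). We show that it is attained in our setting too, so no argument that ignores the signs of the weights can prove the lower bound in (1). For $\alpha=c/K$ we know of no earlier improvement on the two classical exponents when $\ell\ge3$. An analogous question for restricted Boltzmann machines was studied by Montúfar & Morton (2015).

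In § 2 we fix notation, and in § 3 we give the reduction. The lower bounds are in § 4. The upper bound and the main theorem are in § 5. Proofs not given in the main body are in Appendix A.

## 2 Preliminaries

Throughout, $\ell\ge2$, $\mathcal T=\{T_1,\dots,T_K\}$ is a set of topics, and $c=K\alpha$. We write $\mathcal D_\ell$ for the LDA distribution over documents of length $\ell$, and $(c)_\ell=c(c+1)\cdots(c+\ell-1)$.

The topics are *separable* if each gives positive probability to a word that all the others exclude (Arora *et al.*, 2012). They are *matrix-like* if the vocabulary is an $n\times n$ array, $n\ge2$, and the $K=2n$ topics are the uniform distributions on its rows and columns (Griffiths & Steyvers, 2004).

An *imitation of size $N$* is an identity
$$\mathcal D_\ell=\sum_{i=1}^Nw_i\,U_i^{\otimes\ell},$$
where the $U_i$ are arbitrary topics, not necessarily distinct, and the $w_i$ are positive. It is *uniform* if $w_i=1/N$ for all $i$, in which case it is an STA model. We let $N_\ell(\mathcal T,\alpha)$ be the least size of an imitation.

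The *Ewens distribution* (Ewens, 1972) gives a partition $\pi$ of $[\ell]$ the probability
$$\mathrm{Ew}(\pi)=\frac{1}{(c)_\ell}\prod_{B\in\pi}c\,(|B|-1)!.$$
Equivalently, element $j+1$ joins an existing block $B$ with probability $|B|/(c+j)$, and otherwise starts a new block.

We use a standard description of LDA, which is Equation (2) of Almanza *et al.* (2018) solved for $\mathcal D_\ell$. Draw a partition of the positions from $\mathrm{Ew}$, give each block an independent uniform topic, and draw each word independently from the topic of its block.

## 3 A Reduction from Topics to Paintboxes

A natural imitating topic puts sizeable weight on a few LDA topics and spreads the rest evenly. The corresponding object for partitions is the paintbox of Kingman (1978).

**Definition 1.** *A paintbox with $r$ atoms is a vector $(x;d)=(x_1,\dots,x_r;d)$ of nonnegative numbers with sum 1. Each element of $[\ell]$ independently falls on atom $a$ with probability $x_a$, or on the dust with probability $d$. Elements on the same atom form a block, and elements on the dust are singletons. Let $P_{x;d}$ be the law of this partition, and let $C_r$ be the convex hull of these laws. Define*
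$$\kappa(\ell,c)=\min\big(\{r:\mathrm{Ew}\in C_r\}\cup\{\ell\}\big).$$

The sets $C_0\subseteq C_1\subseteq\cdots$ are compact. The next theorem says that each atom costs a factor $K$, that dust is free, and that no other kind of imitation does better.

**Theorem 2** (Reduction to Paintboxes)**.** *Let $\kappa=\kappa(\ell,c)$. With implied constants depending only on $\ell$ and $c$:*

(a) *For every $\mathcal T$, $N_\ell(\mathcal T,c/K)=O(K^\kappa)$.*

(b) *If $\mathcal T$ is separable or matrix-like, then $N_\ell(\mathcal T,c/K)=\Omega(K^\kappa)$.*

(c) *If $r\le\ell$ and $\mathrm{Ew}$ is in the relative interior of $C_r$, then every $\mathcal T$ has a uniform imitation of size $O(K^r)$.*

## 4 Lower Bounds on the Number of Atoms

There are two obstacles to using few atoms. The first matters when $c$ is large. If a few atoms produce the right number of pairs in a common block, they produce too many triples.

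**Lemma 3.** *For $\ell\ge3$, $\ \kappa(\ell,c)\ge\min\left\{\ell,\frac{(c+2)^2}{4(c+1)}\right\}$. In particular, $\kappa(\ell,c)=\ell$ if $c\ge4\ell-7$.*

For trigrams this is the only obstacle. (With no limit on the atoms, the possible laws on three elements are described by Zhu (2021).)

**Corollary 4** (Trigrams)**.** *If $c\le2+2\sqrt2$, then $\kappa(3,c)=2$ and every $\mathcal T$ has a uniform imitation of size exactly $K^2$. Otherwise $\kappa(3,c)=3$.*

The second obstacle is present for every $c$. Suppose that the first $\ell-2s$ elements lie in distinct blocks. If atoms are scarce, many of these elements must be on the dust. The remaining $2s$ elements reveal $2s$ moments of the size of the atom holding element 1, and these moments allow size zero with probability at most $1/(s+1)$. Optimizing over $s$ gives the following.

**Theorem 5.** *For all $\ell\ge2$ and $c>0$, $\ \kappa(\ell,c)>\ell-\sqrt{8\ell}$.*

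## 5 Trading Atoms for Dust

In this section we show that the square root in Theorem 5 is the right order. We argue by duality: a test that is nonnegative on all paintboxes with few atoms must be nonnegative on $\mathrm{Ew}$.

Let $f$ be a real function on the partitions of $[\ell]$, with Ewens expectation $\mathrm{Ew}(f)$. For $1\le j\le\ell$ put
$$F_j(y_1,\dots,y_j)=\sum_{(B_1,\dots,B_j)}f(\{B_1,\dots,B_j\})\prod_{a=1}^jy_a^{|B_a|-1},$$
where the sum is over ordered partitions into $j$ nonempty blocks. This polynomial is symmetric and homogeneous of degree $\ell-j$. Set $F_j=0$ for other $j$, and define
$$\Phi_k(y;d)=\sum_{b\ge0}\frac{d^b}{b!}F_{k+b}(y_1,\dots,y_k,0,\dots,0),\qquad F(x;d)=\sum_{S}\Big(\prod_{a\in S}x_a\Big)\Phi_{|S|}(x_S;d). \tag{2}$$
Here $x$ is any finite sequence and $S$ ranges over the subsets of its indices.

For a paintbox, $F(x;d)$ is the expectation of $f$ under $P_{x;d}$: the set $S$ records the occupied atoms, and $b$ counts the elements on the dust. Also, $F$ is homogeneous of degree $\ell$ and ignores zero atoms. Inclusion–exclusion gives
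$$y_1\cdots y_k\,\Phi_k(y;d)=\sum_{S\subseteq[k]}(-1)^{k-|S|}F(y_S;d). \tag{3}$$
These formulas already settle the signed version of our problem.

**Proposition 6.** *If negative weights $w_i$ are allowed, then $O(K^{\lfloor\ell/2\rfloor})$ topics suffice for every $\mathcal T$.*

For positive weights, fix $\ell\ge10^4$ and integers
$$m=\lfloor\sqrt\ell/100\rfloor,\qquad1\le\Delta\le m,\qquad r=\ell-\Delta.$$
For a univariate polynomial $p$, write $\mathsf Ep=\int_0^\infty p(x)e^{-x}dx$ and $\mathsf Zp=p(0)$.

The Ewens distribution arises from a Poisson process of atoms with intensity $ce^{-x}dx/x$ (Kingman, 1975). This process has infinitely many atoms. The next lemma lets us replace it by a finite one. It also provides a signed reweighting $\phi$ under which an atom looks like dust to polynomials of low degree.

**Lemma 7.** *There are a probability density $\gamma$ on $[1/(30\ell),\infty)$ and a function $\phi$ on the same interval such that:*

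(a) *$\int p\,d\gamma=\mathsf Ep$ whenever $\deg p\le4\ell$, and $\int x^{-1}d\gamma\le\frac32(1+\ln30\ell)$;*

(b) *$\int p\phi\,d\gamma=p(0)$ whenever $\deg p<m$, and moreover $|\phi|\le6m$ and $\int\phi^2d\gamma\le12m$.*

Let $\Lambda$ be the measure $c\,\gamma(dx)/x$ plus a point mass of the same total weight at 0. Its mass is
$$\mu=2c\int x^{-1}d\gamma\le6c\ln\ell.$$
Define $\phi(0)$ so that $\int\phi\,d\Lambda=0$. This preserves the bound $|\phi|\le6m$. Put
$$\psi_N(v)=\frac1{N!}\int F(x;cv)\,d\Lambda^N(x),\qquad\omega_k=\frac{\mu^{r-k}}{(r-k)!}.$$

The key identity is a form of Taylor's formula. It keeps the configurations with fewer than $r$ atoms. Up to a remainder, it rewrites all the others as an integral over the amount of dust.

**Lemma 8** (Exchange Identity)**.** *For every $f$,*
$$e^\mu(c)_\ell\,\mathrm{Ew}(f)=\sum_{N<r}\psi_N(0)+\int_0^1W(v)\,dv+R,$$
*where*
$$W(v)=\sum_{k=1}^r\omega_k\frac{c^k}{(k-1)!}\big(\mathsf Z\otimes(\mathsf E-v\mathsf Z)^{\otimes(k-1)}\big)\Phi_k(\cdot\,;cv),$$
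$$R=\sum_{k=0}^r\Big(\sum_{i\ge r-k}\frac{\mu^i}{i!}\Big)\frac{c^k}{k!}(\mathsf E-\mathsf Z)^{\otimes k}\Phi_k(\cdot\,;c).$$

The integral is not obviously nonnegative, so we need a scale on which to measure its negative part. Let $F_j^\circ$ be $F_j$ with all variables after the first $r$ set to zero. Write $\|\cdot\|_q$ for $L^q$ norms under products of $\gamma$, and put
$$M=\max_j\frac{c^j}{j!}\|F_j^\circ\|_1,\qquad\Psi=\frac\ell\Delta\int_0^{\Delta/\ell}\psi_r(v)\,dv.$$
Call $f$ *admissible* if $F\ge0$ on all paintboxes with $r$ atoms. By homogeneity, $\psi_N(v)\ge0$ then holds for all $N\le r$ and $v\geq0$.

The next lemma shows that the negative part is exponentially small. The idea is to realize $\mathsf Z$ through $\phi$ and then average over the atom that plays this role. The resulting density is positive whenever $\sum_a\phi(x_a)$ is. Under $\gamma^r$ this sum has mean $r$ and variance $O(m\ell)$, so it is very rarely negative.

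**Lemma 9.** *There is an absolute constant $C$ such that every admissible $f$ satisfies*
$$\int_0^1W(v)\,dv+R\ \ge\ \tfrac14e^{-2\Delta}\,\Psi-e^{C(\Delta+\mu+\ln\ell)-m/8}M.$$

The nonnegative terms, on the other hand, control the whole test.

**Lemma 10.** *Every admissible $f$ satisfies $M\le\sum_{N<r}\psi_N(0)+64^\Delta\Psi$.*

**Theorem 11.** *There are absolute constants $\eta>0$ and $\ell_0$ with the following property. If $\ell\ge\ell_0$ and $c\le\eta\sqrt\ell/\ln\ell$, then $\mathrm{Ew}$ is in the relative interior of $C_r$ for $r=\ell-\lceil\eta\sqrt\ell\rceil$.*

Theorems 2, 5 and 11 together give our answer.

**Theorem 12** (Main Result)**.** *Let $\ell\ge\ell_0$ and $0<c\le\eta\sqrt\ell/\ln\ell$. For separable or matrix-like topics, the smallest imitation of LDA with parameter $c/K$ has $\Theta(K^\kappa)$ topics, where $\kappa=\kappa(\ell,c)$ satisfies*
$$\ell-\sqrt{8\ell}<\kappa\le\ell-\eta\sqrt\ell.$$
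*Moreover, every set of $K$ topics has a uniform imitation of size $O(K^{\ell-\eta\sqrt\ell})$. The implied constants depend only on $\ell$ and $c$.*

**Assessment.** Although LDA reconstruction reduces to STA reconstruction, generating LDA text with single topics costs nearly a factor $K$ per word. This conclusion concerns exact imitation as $K$ grows, and we have not optimized $\eta$ or $\ell_0$. We do not know whether $(\ell-\kappa)/\sqrt\ell$ converges. Nor do we know where, between orders $\sqrt\ell/\ln\ell$ and $\ell$, the parameter $c$ begins to force $\kappa=\ell$.

## References

- Almanza, M., Chierichetti, F., Panconesi, A., & Vattani, A. 2018. A reduction for efficient LDA topic reconstruction. *NeurIPS*.
- Anandkumar, A., Ge, R., Hsu, D., Kakade, S., & Telgarsky, M. 2014. Tensor decompositions for learning latent variable models. *JMLR*, 15.
- Arora, S., Ge, R., & Moitra, A. 2012. Learning topic models: going beyond SVD. *FOCS*.
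- Blei, D., Ng, A., & Jordan, M. 2003. Latent Dirichlet allocation. *JMLR*, 3.
- Chierichetti, F., Panconesi, A., & Vattani, A. 2018. The equivalence of single-topic and LDA topic reconstruction. Manuscript.
- Dillon, T. 2025. Fixed-strength spherical designs. arXiv:2502.06002.
- Do, D., Chakraborty, S., Terhorst, J., & Nguyen, X. 2025. Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.
- Ewens, W. 1972. The sampling theory of selectively neutral alleles. *Theor. Popul. Biol.*, 3.
- Griffiths, T., & Steyvers, M. 2004. Finding scientific topics. *PNAS*, 101.
- Grundmann, A., & Möller, H. 1978. Invariant integration formulas for the $n$-simplex by combinatorial methods. *SIAM J. Numer. Anal.*, 15.
- Janson, S. 1997. *Gaussian Hilbert Spaces*. Cambridge University Press.
- Kingman, J. 1975. Random discrete distributions. *J. Roy. Statist. Soc. B*, 37.
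- Kingman, J. 1978. The representation of partition structures. *J. London Math. Soc.*, 18.
- Kuperberg, G. 2006. Numerical cubature using error-correcting codes. *SIAM J. Numer. Anal.*, 44.
- Montúfar, G., & Morton, J. 2015. When does a mixture of products contain a product of mixtures? *SIAM J. Discrete Math.*, 29.
- Nigam, K., McCallum, A., Thrun, S., & Mitchell, T. 2000. Text classification from labeled and unlabeled documents using EM. *Machine Learning*, 39.
- Seymour, P., & Zaslavsky, T. 1984. Averaging sets: a generalization of mean values and spherical designs. *Adv. Math.*, 52.
- Stroud, A. 1971. *Approximate Calculation of Multiple Integrals*. Prentice-Hall.
- Szegő, G. 1975. *Orthogonal Polynomials*, 4th ed. AMS.
- Tchakaloff, V. 1957. Formules de cubatures mécaniques à coefficients non négatifs. *Bull. Sci. Math.*, 81.
- Zhu, T. 2021. The distribution of the number of distinct values in a finite exchangeable sequence. arXiv:2103.07518.

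## A Missing Proofs

### A.1 Proof of Theorem 2

Let $B_\ell$ be the number of partitions of $[\ell]$, and let $\bar T$ be the average topic.

**(a)** If $\kappa=\ell$, apply Carathéodory's theorem to the Dirichlet average of $\theta^{\otimes\ell}$. It gives at most $K^\ell$ points $\theta$ of the simplex, and the topics $\sum_k\theta_kT_k$ form an imitation.

Otherwise, $\mathrm{Ew}$ is a mixture of at most $B_\ell$ paintbox laws with $\kappa$ atoms. To a paintbox with $r$ atoms associate the $K^r$ topics
$$x_1T_{k_1}+\dots+x_rT_{k_r}+d\,\bar T,\qquad(k_1,\dots,k_r)\in[K]^r. \tag{4}$$
Running STA on this list amounts to drawing a partition from $P_{x;d}$ and giving its blocks independent uniform topics. By § 2, mixing the lists of our paintboxes gives $\mathcal D_\ell$.

**(b)** Let $U$ be the random topic of an imitation of size $N$. If $z$ is orthogonal to every $T_k$, the bigram distribution gives $\mathbb E\langle z,U\rangle^2=0$. Hence $U=\sum_k\theta_kT_k$ for some $\theta$, necessarily with $\sum_k\theta_k=1$.

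We may take $\theta\ge0$. For separable topics, evaluate $U$ at the anchor words. For matrix-like topics, $U(i,j)=(a_i+b_j)/n$, where $a$ and $b$ are the row and column coefficients. Shift $a$ and $b$ in opposite directions until $\min_ia_i=0$. Then $b\ge0$ as well.

Put $\lambda=\binom\ell2$. We claim that, for distinct $k_1,\dots,k_\kappa$,
$$\mathbb E\,\theta_{k_1}\cdots\theta_{k_\kappa}\le(3/K)^\kappa,\qquad d_{\rm TV}(\mathbb EP_{\theta;0},\mathrm{Ew})\le9\lambda/K. \tag{5}$$
Two facts about LDA will be used. First, a product of $s$ distinct Dirichlet coordinates has mean $\alpha^s/(c)_s\le K^{-s}$. Second, the partition of positions by topic differs from the Ewens partition only if two blocks receive the same topic, which has probability at most $\lambda/K$.

Separable topics are linearly independent. So $\theta$ has the Dirichlet moments up to degree $\ell$, and (5) follows.

For matrix-like topics, let $V_k$ be the support of $T_k$. Then $\theta_k\le U(V_k)$, and $T_{k'}(V_k)\le2/K$ for $k'\ne k$. The first expectation in (5) is therefore at most the probability that word $a$ lies in $V_{k_a}$ for all $a\le\kappa$. Computed under LDA with Dirichlet vector $\vartheta$, this is at most $\mathbb E\prod_a(\vartheta_{k_a}+2/K)\le(3/K)^\kappa$.

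For the second bound, generate each word of the imitation by first drawing a label $k$ from $\theta$. Link two positions if their words share a row or a column. Positions with equal labels are always linked. Positions with different labels are linked with probability at most $4/K$. The link relation has the same law in both models, so the laws of their label partitions are within $8\lambda/K$. This proves (5).

Since $\mathrm{Ew}\notin C_0$, we have $\kappa\ge1$. Let $\delta>0$ be the total variation distance from $\mathrm{Ew}$ to $C_{\kappa-1}$, and put $\tau=\delta/(3\lambda)$. Call $U_i$ *heavy* if at least $\kappa$ of its coefficients are at least $\tau$. By (5), a heavy topic has weight $w_i\le(3/(\tau K))^\kappa$.

For any other topic, turn all coefficients below $\tau$ into dust. This gives a law in $C_{\kappa-1}$, and changes the partition with probability at most $\lambda\sum_{\theta_k<\tau}\theta_k^2\le\lambda\tau$. By convexity,
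$$\delta\le\frac{9\lambda}K+\frac\delta3+N\Big(\frac3{\tau K}\Big)^\kappa.$$
For $K\ge27\lambda/\delta$ we get $N\ge\frac\delta3(\tau K/3)^\kappa$. Smaller $K$ affect only the constant.

**(c)** By (4), it suffices to write $\mathrm{Ew}$ as an unweighted average of finitely many paintbox laws with $r$ atoms. This is an instance of the averaging principle of Seymour & Zaslavsky (1984), and we include the argument.

The directional derivatives of the polynomial map $(x;d)\mapsto P_{x;d}$, at interior points of the simplex, span the direction space $V$ of $C_r$. By the inverse function theorem, the sums of $\dim V$ paintbox laws contain a ball in a translate of $V$. Adding copies, we find $q$ such that the sums of $q$ laws contain such a ball of $\ell_1$-radius $B_\ell$. Call its centre $u$.

For large $n$, the point $((n+q)\mathrm{Ew}-u)/n$ lies in $C_r$. Write it as a mixture of at most $B_\ell$ laws, and round the weights to multiples of $1/n$ with sum 1. This expresses $(n+q)\mathrm{Ew}-u$ as a sum of $n$ laws plus a vector of $V$ of norm at most $B_\ell$. The ball absorbs this vector, so $(n+q)\mathrm{Ew}$ is a sum of $n+q$ laws. ∎

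### A.2 Proof of Lemma 3

Suppose that $\mathrm{Ew}\in C_r$, and write $p_k=\sum_ax_a^k$ for the random paintbox. The probabilities that the first two, and the first three, elements share a block are
$$a:=\mathbb Ep_2=\frac1{c+1},\qquad b:=\mathbb Ep_3=\frac2{(c+1)(c+2)}.$$
Hölder's inequality gives $p_2\le r^{1/3}p_3^{2/3}$. By Jensen's inequality,
$$r\ge\frac{a^3}{b^2}=\frac{(c+2)^2}{4(c+1)}>\frac{c+3}4.$$
The last expression is at least $\ell-1$ when $c\ge4\ell-7$. ∎

### A.3 Proof of Corollary 4

The ratio $a^3/b^2$ always exceeds 1, and it exceeds 2 exactly when $c>2+2\sqrt2$. This gives the lower bounds.

Now let $c\le2+2\sqrt2$. A permutation-invariant law on partitions of $[3]$ is determined by the two probabilities $a$ and $b$. By (4), it suffices to find one two-atom paintbox with $p_2=a$ and $p_3=b$.

Start at $(x_1,x_2)=(\sqrt a,0)$, where $p_3=a^{3/2}>b$. Increase $x_2$ along the circle $p_2=a$ until either $x_1=x_2$ or $x_1+x_2=1$. In the first case, $p_3=a^{3/2}/\sqrt2\le b$. In the second, $p_3=(3a-1)/2<b$, because $1-3a+2b=c^2/((c+1)(c+2))>0$. By continuity, $p_3=b$ somewhere along the way. ∎

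### A.4 Proof of Theorem 5

We use the classical Chebyshev–Markov method of bounding a point mass by the square of a polynomial. Suppose that $\mathrm{Ew}\in C_r$, and take $s\ge0$ with $j=\ell-2s\ge1$. Let $D$ be the event that $1,\dots,j$ lie in distinct blocks. Let $Y$ be the size of the atom holding element 1, with $Y=0$ on the dust.

On $D$, at least $j-r$ of the first $j$ elements are on the dust. By symmetry,
$$\Pr[Y=0\mid D]\ge1-r/j.$$

For $1\le k\le2s$, the moment $\mathbb E[Y^k\mid D]$ is the conditional probability that $j+1,\dots,j+k$ all join the block of 1. Under $\mathrm{Ew}$ this equals $k!/(c+j)_k$. These are the moments of the density $\beta(1-y)^{\beta-1}$ on $[0,1]$, where $\beta=c+j-1$.

The Jacobi polynomials $J_i(y)=P_i^{(0,\beta-1)}(1-2y)$ are orthogonal for this density. They satisfy $J_i(0)=1$ and have squared norm $\beta/(2i+\beta)\le1$ (Szegő, 1975, Ch. IV). Hence
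$$\Pr[Y=0\mid D]\le\mathbb E\Big[\Big(\frac1{s+1}\sum_{i=0}^sJ_i(Y)\Big)^2\,\Big|\,D\Big]\le\frac1{s+1}.$$
Therefore
$$r\ge\frac{(\ell-2s)s}{s+1}=\ell+4-2(s+1)-\frac{\ell+2}{s+1},$$
which also holds trivially when $\ell-2s\le0$. Choosing $s+1=\lceil\sqrt{(\ell+2)/2}\,\rceil$ gives
$$r>\ell+2-\sqrt{8(\ell+2)}\ge\ell-\sqrt{8\ell}.\qquad∎$$

### A.5 Proof of Proposition 6

Let $h=\lfloor\ell/2\rfloor$, and suppose that $F$ vanishes on all paintboxes with $h$ atoms. By (3), $\Phi_k=0$ for $k\le h$. Thus $F_j$ vanishes whenever at most $h$ of its arguments are nonzero. Each monomial of $F_j$ involves at most $\min(j,\ell-j)\le h$ variables, so $F_j=0$.

The definition of $\mathrm{Ew}$ gives, for every $f$,
$$(c)_\ell\,\mathrm{Ew}(f)=\sum_j\frac{c^j}{j!}\,\mathsf E^{\otimes j}F_j. \tag{6}$$
So $\mathrm{Ew}(f)=0$. It follows that $\mathrm{Ew}$ is a linear combination of at most $B_\ell$ paintbox laws with $h$ atoms. Now apply (4). ∎

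### A.6 Proof of Lemma 7

The Laguerre polynomials $L_i$ are orthonormal for $e^{-x}dx$. They satisfy $L_i(0)=1$ and $|L_i(x)|\le e^{x/2}$ for $x\ge0$ (Szegő, 1975, § 5.1 and (7.21.3)). For $\deg p<q$,
$$p(y)=\int_0^\infty p(x)\,2\sum_{i<q}L_i(2y)L_i(2x)\,e^{-2x}dx. \tag{7}$$
Thus $|p(y)|e^{-y}\le2q\int_0^\infty|p|e^{-x}dx$. With $\epsilon=1/(30\ell)$ and $q\le5\ell$, this implies
$$\int_0^\epsilon|p|e^{-x}dx\le3q\epsilon\int_\epsilon^\infty|p|e^{-x}dx.$$
By the Hahn–Banach theorem, for each bounded $h$ on $[0,\epsilon]$ there is a function $h^*$ on $[\epsilon,\infty)$ such that
$$\sup|h^*|\le3q\epsilon\sup|h|,\qquad\int_\epsilon^\infty ph^*e^{-x}dx=\int_0^\epsilon phe^{-x}dx\quad(\deg p<q).$$

Apply this with $h=1$ and $q=4\ell+1$. Then $g=1+h^*$ takes values in $[\frac12,\frac32]$, and $\gamma(dx)=g(x)e^{-x}dx$ on $[\epsilon,\infty)$ satisfies (a).

Next let $\phi_0(x)=2e^{-x}\sum_{i<m}L_i(2x)$. By (7), $\int_0^\infty p\phi_0e^{-x}dx=p(0)$ for $\deg p<m$. Also $|\phi_0|\le2m$ and $\int_0^\infty\phi_0^2\,dx=2m$. Taking $h=\phi_0$ and $q=m$ gives $|\phi_0^*|\le6m^2\epsilon\le1$.

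Set $\phi=(\phi_0+\phi_0^*)/g$. It has the required moments, $|\phi|\le2(2m+1)\le6m$, and $\int\phi^2d\gamma\le4(2m+1)\le12m$. ∎

### A.7 Proof of Lemma 8

Define a linear functional on power series in two commuting variables by
$$[s^kt^b]=c^{k+b}\,(\mathsf E^{\otimes k}\otimes\mathsf Z^{\otimes b})F_{k+b}.$$
It depends on only finitely many coefficients. By the symmetry of the $F_j$,
$$\Big[e^{vt}\prod_{a=1}^k(\xi_as+\zeta_at)\Big]=c^k\Big(\bigotimes_{a=1}^k(\xi_a\mathsf E+\zeta_a\mathsf Z)\Big)\Phi_k(\cdot\,;cv). \tag{8}$$
Equation (6) says that $(c)_\ell\mathrm{Ew}(f)=[e^s]$. Since $x\,\Lambda(dx)=c\,\gamma(dx)$, integrating (2) gives $\psi_N(0)=[(\mu+s)^N]/N!$.

Let $G(v)=e^{vt}\sum_{N<r}(\mu+s-vt)^N/N!$. Its derivative telescopes:
$$G'(v)=te^{vt}\frac{(\mu+s-vt)^{r-1}}{(r-1)!}.$$
Consequently,
$$e^{\mu+s}=G(0)+\int_0^1G'(v)\,dv+e^t\sum_{N\ge r}\frac{(\mu+s-t)^N}{N!}.$$
Apply the functional, expand in powers of $\mu$, and use (8). The first two terms give $\sum_{N<r}\psi_N(0)$ and $\int_0^1W$.

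The third gives $R$, together with multiples of $(\mathsf E-\mathsf Z)^{\otimes k}\Phi_k$ for $k>r$. These vanish. Indeed, $\deg\Phi_k\le\ell-k<k$, so every monomial misses a variable, and $\mathsf E-\mathsf Z$ kills constants. ∎

### A.8 Proof of Lemma 9

We begin with three polynomial estimates.

**Lemma 13.** *Let $p$ be a polynomial in $k$ variables, of total degree at most $n\le\ell$.*

(a) *$\|p\|_2\le9^n\|p\|_1$.*

(b) *Setting $b$ variables to zero gives a polynomial of $L^2$ norm at most $2^{(n+b)/2}\|p\|_2$.*

(c) *Let $k+n=\ell$, $n\ge1$ and $v\in[0,1]$. Then $|(\mathsf E-v\mathsf Z)^{\otimes k}p|\le4^ne^{-\ell v/4}\|p\|_2$. The same holds with one factor replaced by $\mathsf Z$.*

*Proof.* By Lemma 7(a), $L^2$ and $L^4$ norms can be computed with independent exponential variables.

(a) An exponential variable is half the sum of the squares of two independent standard Gaussians. So $p$ is a Gaussian polynomial of degree at most $2n$. By hypercontractivity, a Gaussian polynomial of degree $D$ has $L^4$ norm at most $3^{D/2}$ times its $L^2$ norm (Janson, 1997, Ch. 5). Combine this with $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$.

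(b) Expand $p$ in products of Laguerre polynomials of the $b$ variables. At most $\binom{n+b}b\le2^{n+b}$ products occur, and each equals 1 at the origin. Apply Cauchy–Schwarz.

(c) We have
$$\sum_{i\ge0}3^{-i}\big((\mathsf E-v\mathsf Z)L_i\big)^2=(1-v)^2+\frac{v^2}2\le e^{-v/2},\qquad\sum_{i\ge0}3^{-i}(\mathsf ZL_i)^2=\frac32.$$
The squared norm of either functional is the sum of its squared values on the Laguerre products of total degree at most $n$. Multiply each term of degree $i$ by $3^{n-i}\ge1$, and extend the sum to all products. This bounds the squared norm by
$$\tfrac32\,3^ne^{-(k-1)v/2}\le\tfrac32\,3^ne^{(n+1)/2}e^{-\ell v/2}\le16^ne^{-\ell v/2}.\qquad\square$$

We now prove Lemma 9. Below, $H$ denotes a factor of the form $e^{C(\Delta+\mu+\ln\ell)}$, where the absolute constant $C$ may change from line to line. For $z\geq1$ we have $\sum_{k\le r}\omega_kz^{\ell-k}\le z^\Delta e^{z\mu}$. Taking $z=52$ and $z=52e^2$ gives
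$$\sum_{k\le r}\omega_k52^{\ell-k}\le H,\qquad\sum_{k\le\ell-m}\omega_k52^{\ell-k}\le He^{-2m}. \tag{9}$$

**Step 1: the size of $\Phi_k$.** Let $k\le r$ and $n=\ell-k$. The polynomial $F_{k+b}(y,0,\dots,0)$ in (2) is obtained from $F^\circ_{k+b}$, which has degree at most $n-b$, by setting at most $b$ variables to zero. Using Lemma 13(a,b) and $\binom{k+b}b\le\ell^b/b!$, we get
$$\frac{c^k}{k!}\|\Phi_k(\cdot\,;cv)\|_2\le\sum_{b=0}^n\binom{k+b}bv^b\,2^{n/2}9^{n-b}M\le13^ne^{\ell v/9}M. \tag{10}$$

**Step 2: large amounts of dust.** By (9), (10) and Lemma 13(c), $|W(v)|\le He^{-\ell v/8}M$. Since $\sum_{i\ge r-k}\mu^i/i!\le e^\mu\omega_k$, we also have $|R|\le He^{-\ell/8}M$. Hence
$$\int_{m/\ell}^1|W(v)|\,dv+|R|\le He^{-m/8}M. \tag{11}$$

**Step 3: a density for $W$.** From now on, $0\le v\le m/\ell$, so $|v\phi|\le\frac12$. For a finite sequence $x$, put $\Pi_v(x)=\prod_a(1-v\phi(x_a))>0$. For $|z|\le\frac12$ we have $(1-z)^4\le1-4z+9z^2$. Since $\int\phi\,d\gamma=1$,
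$$\int(1-v\phi)^4d\gamma\le1-4v+108mv^2\le1.$$
Thus $\|\Pi_v\|_2\le\|\Pi_v\|_4\le1$ in any number of variables. Define
$$\rho_v(x)=\Pi_v(x)\sum_{a=1}^r\frac{\phi(x_a)}{1-v\phi(x_a)},\qquad\widetilde W(v)=\frac1{r!}\int F(x;cv)\,\rho_v(x)\,d\Lambda^r.$$
Expand $F$ by (2). Using symmetry, $\int\phi\,d\Lambda=0$ and $\int(1-v\phi)\,d\Lambda=\mu$, we obtain
$$\widetilde W(v)=\sum_{k=1}^r\omega_k\frac{c^k}{(k-1)!}\int\Phi_k(y;cv)\,\phi(y_1)\,\Pi_v(y_2,\dots,y_k)\,d\gamma^k.$$
By Lemma 7(b), the terms with $\ell-k<m$ equal the corresponding terms of $W(v)$.

In each remaining term of $\widetilde W$, the integral is at most $\sqrt{12m}\,\|\Phi_k\|_2$ in absolute value. The remaining terms of $W$ are bounded by Lemma 13(c). So (9) and (10) give
$$|W(v)-\widetilde W(v)|\le He^{-2m+m/9}M\le He^{-m}M. \tag{12}$$

**Step 4: the density is positive on typical points.** Call $x\in[0,\infty)^r$ *good* if
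$$\Big|\sum_a\phi(x_a)-r\Big|\le\frac r2\qquad\text{and}\qquad\sum_a\phi(x_a)^2\le14m\ell,$$
and *bad* otherwise. Since $\phi/(1-v\phi)\ge\phi$, good points have $\rho_v\ge\frac r2\Pi_v$. If also $v\le\Delta/\ell$, the inequality $\ln(1-z)\ge-z-z^2$ for $|z|\le\frac12$ gives
$$\ln\Pi_v\ge-\tfrac32\Delta-14m\Delta^2/\ell\ge-2\Delta.$$
At every point, $|\rho_v|\le12mr\,\Pi_v$. Since $\Pi_0=1$, we conclude that
$$\rho_v\ \ge\ \frac r2e^{-2\Delta}\,\mathbf 1_{v\le\Delta/\ell}-\mathbf 1_{\rm bad}\cdot(12mr\,\Pi_v+r\,\Pi_0). \tag{13}$$

**Step 5: bad points contribute little.** For $\ell-m<k\le r$, let $\mathcal B_k$ be the set of $k$-tuples $y$ such that
$$\Big|\sum_a\phi(y_a)-k\Big|>\frac\ell4\qquad\text{or}\qquad\sum_a\phi(y_a)^2>13m\ell.$$
For $k\le\ell-m$, let $\mathcal B_k$ contain all $k$-tuples.

If $x$ is bad, then $x_S\in\mathcal B_{|S|}$ for every $S$. Indeed, deleting fewer than $m$ coordinates changes $\sum_a(\phi(x_a)-1)$ by at most $7m^2\le r/2-\ell/4$. It changes $\sum_a\phi(x_a)^2$ by at most $36m^3\le m\ell$.

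Bernstein's inequality states that a sum of independent centred variables, each bounded by $b$ and with total variance at most $\sigma^2$, exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2\sigma^2+2bz/3))$. We apply it under $\gamma^k$:

- to $\phi$, with $(b,\sigma^2,z)=(7m,\,12m\ell,\,\ell/4)$;
- to $\phi^2$, with $(b,\sigma^2,z)=(36m^2,\,432m^3\ell,\,m\ell)$.

For $k>\ell-m$, this gives $\gamma^k(\mathcal B_k)\le4e^{-\ell/(888m)}\le4e^{-11m}$.

Let $u\in\{0,v\}$. Expand $F$ by (2) and integrate out the coordinates outside $S$. Hölder's inequality with exponents $2,4,4$, followed by (10) and (9), gives
$$\begin{aligned}\frac1{r!}\int_{\rm bad}F(x;cv)\,\Pi_u\,d\Lambda^r&\le\sum_{k\le r}\omega_k\frac{c^k}{k!}\int_{\mathcal B_k}|\Phi_k(y;cv)|\,\Pi_u\,d\gamma^k\\&\le e^{m/9}M\sum_{k\le r}\omega_k13^{\ell-k}\,\gamma^k(\mathcal B_k)^{1/4}\le He^{-m}M.\end{aligned} \tag{14}$$

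**Step 6: conclusion.** By admissibility, we may multiply (13) by $F(x;cv)\ge0$ and integrate. With (12) and (14), this gives
$$W(v)\ge\frac r2e^{-2\Delta}\psi_r(v)\,\mathbf 1_{v\le\Delta/\ell}-He^{-m}M\qquad(0\le v\le m/\ell).$$
Integrate over $v$, and use (11) and $r\Delta/(2\ell)\ge\frac14$. ∎

### A.9 Proof of Lemma 10

Let $k\le r$. Take absolute values in (3), and integrate each variable against $c\,\gamma(dy)/y$. A variable outside $S$ contributes $\mu/2$, which is exactly the mass of $\Lambda$ at zero. Since $F\ge0$ and $F$ ignores zero atoms,
$$\frac{c^k}{k!}\|\Phi_k(\cdot\,;cv)\|_1\le\psi_k(v). \tag{15}$$
Taking $v=0$ shows that $\frac{c^j}{j!}\|F_j\|_1\le\psi_j(0)$ for $j<r$.

For $j\ge r$ we use the following fact: each coefficient of a polynomial $Q$ of degree at most $\Delta$ is bounded by $32^\Delta\int_0^1|Q|$. To see this, expand $Q$ in shifted Legendre polynomials. The $i$th one is bounded by 1 on $[0,1]$ and has squared norm $1/(2i+1)$. Its coefficients have absolute value $\binom ib\binom{i+b}b\le8^i$. Finally, $\sum_{i\le\Delta}(2i+1)8^i\le32^\Delta$.

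Apply this, for each $y$, to
$$Q(z)=\frac{c^r}{r!}\Phi_r\Big(y;\frac{c\Delta z}\ell\Big)=\sum_{b=0}^\Delta\binom{r+b}b\Big(\frac\Delta\ell\Big)^b\frac{c^{r+b}}{(r+b)!}F^\circ_{r+b}(y)\,z^b.$$
For $b\le\Delta$ we have $\binom{r+b}b(\Delta/\ell)^b\ge(r/\ell)^b\ge2^{-\Delta}$. Integrating over $y$ and using (15),
$$\frac{c^{r+b}}{(r+b)!}\|F^\circ_{r+b}\|_1\le64^\Delta\Psi.\qquad∎$$

### A.10 Proof of Theorem 11

By Lemmas 8, 9 and 10, every admissible $f$ satisfies
$$e^\mu(c)_\ell\,\mathrm{Ew}(f)\ge\Big(\tfrac14(64e^2)^{-\Delta}-e^{C(\Delta+\mu+\ln\ell)-m/8}\Big)M. \tag{16}$$
Take $\Delta=\lceil\eta\sqrt\ell\rceil$. The hypothesis on $c$ gives $\mu\le6\eta\sqrt\ell$, so $\Delta+\mu+\ln\ell\le8\eta\sqrt\ell$ for large $\ell$. Since $m=\lfloor\sqrt\ell/100\rfloor$, we can choose $\eta$ and then $\ell_0$ so that $\Delta\le m$ and the bracket in (16) is positive.

Suppose that $\mathrm{Ew}$ is not in the relative interior of $C_r$. Then a hyperplane separates the two properly. After adding a constant to the separating function, we obtain an admissible $f$ with $\mathrm{Ew}(f)\le0$. Moreover, either $\mathrm{Ew}(f)<0$, or $F$ is nonzero on some paintbox with $r$ atoms.

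But (16) forces $\mathrm{Ew}(f)=0$ and $M=0$. Every $F_j^\circ$ therefore vanishes, and by (2) so does $F$ on all paintboxes with $r$ atoms. This is a contradiction. ∎
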